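\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\be}{\mathbf e}
\newcommand{\Ror}{R^{\mathrm{or}}_\rho}
\newcommand{\Rint}{R^{\mathrm{int}}_\rho}
\newcommand{\Iell}{\mathsf I_\ell}
\newcommand{\Irho}{\mathsf I_\rho}
\newcommand{\Bias}{\mathsf B}
\newcommand{\Var}{\mathsf V}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\br}[1]{\langle #1\rangle}

\title{When Long Lengthscales Hurt Kernel Regression on the Torus:\\
A Spectral Criterion and Worst-Case Bounds for Separable Mat\'ern Kernels}
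\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sanz-Alonso recently showed that optimally tuned isotropic Mat\'ern regression
on quasi-uniform designs of the torus remains minimax when the kernel
lengthscale $\rho$ exceeds that of the target, provided the target is at most
twice as smooth as the kernel. We determine which kernels share this property,
keeping the same designs and the same isotropic Sobolev targets of regularity
$\beta>d/2$. For stationary kernels with a positive continuous spectral
profile, it holds if and only if the profile satisfies one explicit tail
inequality. In dimension $d\ge2$, no finitely smooth product kernel does. For
the separable Mat\'ern kernel with factors of Sobolev order $\tau>1/2$, and
$\beta\le2\tau d$, we find the oracle risk on the worst quasi-uniform design up
to constants. The target is resolved only to scale $h^{1/d}\rho^{1-1/d}$, where
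$h$ is the fill distance. If $\tau>3/2$ and $\beta\le\tau d$, interpolation
amplifies the target error by the factor $(\rho/h)^{\tau(d-1)}$ in the worst
case. Moving one point of a grid produces this factor, and so does random
jitter of a suitable small size. In these ranges, no lengthscale restores the
noiseless minimax rate on all quasi-uniform designs.
\end{abstract}

\section{Introduction}

Error bounds for kernel methods usually describe a design through its fill
distance and mesh ratio, and treat the kernel lengthscale as a constant.
Sanz-Alonso \cite{SA} made the lengthscales explicit for the isotropic Mat\'ern
kernel and found a useful asymmetry. A kernel that is too short creates extra
error. A kernel that is too long does not, on any quasi-uniform design, as long
as the ridge parameter is tuned and the target is at most twice as smooth as
the kernel. Other kernels are left outside the scope of \cite{SA}. Among them
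are the product kernels that are standard in computer experiments \cite{SWMW}.

This paper shows how far that asymmetry extends and measures its failure beyond
that point. We keep the setting of \cite{SA}: a quasi-uniform design of $N$
points with fill distance $h$ on the $d$-dimensional torus, noise level
$\sigma$, and an isotropic Sobolev class with radius $A$, lengthscale $\ell$,
and regularity $\beta>d/2$. Only the kernel changes.

Informally, long lengthscales are harmless exactly when the kernel penalizes
all much higher frequencies, in every direction and in aggregate, sufficiently
more than a given low frequency. Finitely smooth product kernels violate this
requirement, because a high frequency on a coordinate axis can be cheaper than
a much lower frequency on the diagonal. For the separable Mat\'ern kernel with
lengthscale $\rho$ and factors of order $\tau>1/2$, with $d\ge2$ and
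$\beta\le2\tau d$, the oracle risk of kernel ridge regression (KRR) on the
worst quasi-uniform design has order $A^2\Psi$, where
\begin{equation}\label{eq:Psi}
 \Psi:=1\wedge\max\Bigl\{
 \Bigl(\frac{h_\rho}{\ell}\Bigr)^{2\beta},\
 \Bigl(\frac h\rho\Bigr)^{4\tau},\
 \Bigl(\frac L{\Iell}\Bigr)^{\frac{2\beta}{2\beta+d}},\
 \Bigl(\frac L{\Irho}\Bigr)^{\frac{4\tau}{4\tau+1}}\Bigr\},
 \qquad h_\rho:=h^{1/d}\rho^{1-1/d}.
\end{equation}
Here $\Iell=A^2N\ell^d/\sigma^2$, $\Irho=A^2N\rho^d/\sigma^2$, and
$L=\log^{d-1}(e+\Irho)$. The last two terms are read as zero when $\sigma=0$.
Unlike its counterpart in \cite{SA}, the first term grows with $\rho$, so both
short and long kernels carry a polynomial cost.

\subsection{Contributions and proof ideas}

There are three main results. Theorem~\ref{thm:criterion} is a necessary and
sufficient condition for long lengthscales to be harmless. It assumes no
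monotonicity, radial symmetry, or polynomial decay of the spectrum.
Theorem~\ref{thm:oracle} proves \eqref{eq:Psi} as an upper bound for every
sufficiently fine quasi-uniform design and constructs designs that attain it.
Theorem~\ref{thm:interp} does the same for interpolation: if $\tau>3/2$,
$\beta\le\tau d$, and $h\le\ell\wedge\rho$, the worst squared error has order
\[
 A^2\max\bigl\{(h/\ell)^{2\beta}(\rho/h)^{2\tau(d-1)},\ (h/\rho)^{4\tau}\bigr\}.
\]
At fixed lengthscales this diverges under refinement when $\beta<\tau(d-1)$.

These losses depend on features of the design that fill distance and mesh ratio
do not record. On the product grid, with $\beta\le2\tau$ and $h\le\ell\le\rho$,
the same interpolant is minimax. They also occur on familiar designs, namely
Fibonacci lattices and, for interpolation, slightly jittered grids
(Propositions~\ref{prop:lattices} and~\ref{prop:jitter}).

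The KRR lower bound slides the rows of a grid so that two prescribed
frequencies agree on the design. The estimator then favors the cheaper one,
whatever the ridge parameter. The interpolation lower bound starts from a cheap
function that vanishes on the grid. After a tiny displacement, this function
takes tiny but highly oscillatory values on the design. The interpolant
explains oscillatory data of unit size by a correspondingly huge function. The
upper bounds all follow from one sampling inequality, obtained by splitting the
frequencies into cubes of side comparable to $1/h$.

\subsection{Relation to prior work}

The closest work is \cite{SA}. We use its minimax theorem and its
Marcinkiewicz--Zygmund inequality, and we adapt three of its arguments to
general spectra: the source estimate, which goes back to Schaback's doubling
argument \cite{Sch}, the rank-one bound on the bias, and the
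Hilbert--Schmidt bound on the variance. For isotropic Sobolev kernels, bounded
mesh ratio is known to protect against misspecified smoothness \cite{NWW,WBG},
and our upper bound for rough targets follows the strategy of \cite{NWW}. Sharp
statements on the shape parameter of such kernels are in \cite{WS}. Minimax
rates for a fixed Gaussian kernel under random design are in \cite{LR}.

For separable Mat\'ern kernels, error bounds have been developed chiefly on
sparse grids \cite{Teck}, including lengthscale-explicit bounds \cite{ALT} and
bounds for hybrid regularity \cite{GH}. These exploit the exact product
structure that our examples perturb. Kernel interpolation on lattices is
studied in \cite{KKKNS}. Aliasing on rank-one lattices gives lower bounds for
all algorithms in spaces of mixed smoothness \cite{BKUV}. Our bounds also use
aliasing, but they separate the kernel method from the minimax estimator on the
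same design. The logarithm in \eqref{eq:Psi} comes from the classical count of
a hyperbolic cross \cite{DTU,Lin}.

Stein \cite{St05} observed that, under separable covariances, correlations
between linear combinations of observations can be very sensitive to their
locations. He also related the screening effect to regularity of the spectrum
at high frequencies \cite{St11}. The instability in Theorem~\ref{thm:interp} is
a quantitative relative of these observations. To our knowledge, the criterion,
the resolution $h_\rho$, and the sharp amplification factor are new.

\subsection{Organization}

The setting is described in Section~\ref{sec:model} and the results in
Section~\ref{sec:results}. Section~\ref{sec:proofs} contains the proofs, and
Section~\ref{sec:discussion} records what remains open.

\section{Model and assumptions}\label{sec:model}

\subsection{Observations and stationary kernels}

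Let $\T^d=(\mathbb R/\Z)^d$ and $e_k(x)=e^{2\pi\mathrm ik\cdot x}$. Write $u_k$
for the Fourier coefficients of $u$, $\be_j$ for the coordinate vectors, and
$\br\xi=1+|\xi|$. The data are $y_i=f(x_i)+\sigma Z_i$ at distinct points
$X=\{x_1,\dots,x_N\}$, with independent standard normal $Z_i$. We equip
$\mathbb C^N$ with $\br{z,z'}_N=N^{-1}\sum_iz_i\overline{z_i'}$ and put
$Su=u|_X$.

A \emph{spectral profile} is an even, continuous function
$\Phi:\mathbb R^d\to(0,\infty)$ with $\sum_{k\in\Z^d}\Phi(\rho k)<\infty$ for
all $0<\rho\le1$. At lengthscale $\rho$ it defines the kernel $\sum_k\mu_ke_k$,
where $\mu_k=\Phi(\rho k)$. The reproducing kernel Hilbert space $\cH$ has norm
$\norm u_\cH^2=\sum_k|u_k|^2/\mu_k$. Regard $S$ as an operator on $\cH$ and set
\[
 z_k:=Se_k,\qquad G:=SS^*=\sum_k\mu_k\,z_k\otimes z_k,\qquad
 Q_\eta:=S^*(G+\eta)^{-1},\quad\eta\ge0,
\]
where $(z\otimes z)v=\br{v,z}_Nz$. The operator $G$ is invertible because all
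$\mu_k$ are positive. For $\eta>0$, $Q_\eta y$ is the KRR estimator, which
minimizes $\norm{y-Sg}_N^2+\eta\norm g_\cH^2$. The map $Q_0$ is minimum-norm
interpolation. The kernel amplitude is absorbed into $\eta$.

The \emph{separable Mat\'ern kernel} of order $\tau>1/2$ has profile
\begin{equation}\label{eq:sep}
 \Phi(\xi)=\prod_{j=1}^d\phi(\xi_j),\qquad \phi(s)=(1+4\pi^2s^2)^{-\tau}.
\end{equation}
Products of Mat\'ern-$3/2$ and Mat\'ern-$5/2$ kernels correspond to $\tau=2$
and $\tau=3$.

\subsection{Target class, design geometry, and risks}

For $s\ge0$ and $a>0$, let
$\norm u_{s,a}^2=\sum_k(1+4\pi^2a^2|k|^2)^s|u_k|^2$. The target class $\cF$
consists of the real $f$ with $\norm f_{\beta,\ell}\le A$. Throughout,
$\beta>d/2$ and $0<\ell,\rho\le1$.

Let $h$ be the fill distance of $X$ and $q$ half its minimal distance. Fix
$\bar\gamma\ge3\sqrt d$. A design is \emph{admissible} if $h/q\le\bar\gamma$
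and $h\le h_0$, where $h_0$ is a sufficiently small constant. Then
$N\asymp h^{-d}$. Constants depend only on $d$, $\beta$, $\bar\gamma$, and the
profile. We study
\[
 \Ror:=A^2\wedge\inf_{\eta\ge0}\sup_{f\in\cF}\E\norm{Q_\eta y-f}_2^2,
 \qquad
 \Rint:=\sup_{f\in\cF}\norm{Q_0Sf-f}_2^2 .
\]
The cap $A^2$ is the risk of the zero estimator. The benchmark is the minimax
risk $R^\star$ over all estimators on the same design. By
\cite[Thm.~3.1]{SA}, every admissible design satisfies
\begin{equation}\label{eq:minimax}
 R^\star\asymp A^2\Bigl[1\wedge\max\bigl\{(h/\ell)^{2\beta},\
 \Iell^{-2\beta/(2\beta+d)}\bigr\}\Bigr].
\end{equation}

\subsection{Sheared grids}

Let $m\in\Z^d$ and $n=|m|_\infty\ge2$. After relabeling the coordinates and
possibly replacing $m$ by $-m$, assume $m_1=n$. The \emph{sheared grid}
\[
 X(m):=\{x\in\T^d:\ m\cdot x\in\Z,\ \ nx_j\in\Z\text{ for }j\ge2\}
\]
has $n$ equispaced points on each of $n^{d-1}$ grid lines parallel to the first
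axis. Hence $N=n^d$, $q=1/(2n)$, and $q\le h\le\sqrt d/(2n)$, so $X(m)$ is
admissible for large $n$. The product grid is $X(n\be_1)$. A sheared grid has
the same size and separation as the product grid, and no larger fill distance.
On $X(m)$,
\begin{equation}\label{eq:alias}
 z_{k+m}=z_k,\qquad z_{k+n\be_j}=z_k\quad(j\ge2).
\end{equation}

\section{Main results}\label{sec:results}

We begin with the criterion for general kernels. We then treat KRR and
interpolation with the separable Mat\'ern kernel, and finally optimize the
lengthscale.

\subsection{The criterion for harmless long lengthscales}

Define the radial envelope and its tail sum by
\[
 \Phi^*(t):=\sup_{|\zeta|\ge t}\Phi(\zeta),\qquad
 D(t):=\sum_{j\ge1}j^{d-1}\Phi^*(jt)\in(0,\infty].
\]

\begin{theorem}[Spectral criterion]\label{thm:criterion}
Let $d\ge1$ and $\beta>d/2$, and let $\Phi$ be a spectral profile. The
following are equivalent.
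\begin{enumerate}
\item[(a)] $\Ror\lesssim R^\star$ for all admissible designs, all
 $\ell\le\rho$, and all $A>0$, $\sigma\ge0$.
\item[(b)] $\Ror\lesssim R^\star$ for all admissible sheared grids, with
 $\sigma=0$ and $\rho=\ell\in(0,1]$.
\item[(c)] There is $C_0\ge1$ such that
\begin{equation}\label{eq:criterion}
 D(t)\le C_0\bigl(\br\xi/t\bigr)^\beta\,\Phi(\xi)
 \qquad\text{whenever }\xi\in\mathbb R^d\text{ and }t\ge C_0\br\xi .
\end{equation}
\end{enumerate}
\end{theorem}

For the isotropic Mat\'ern profile $(1+4\pi^2|\xi|^2)^{-\tau}$ with $\tau>d/2$,
we have $D(t)\asymp t^{-2\tau}$ for $t\ge1$. Thus \eqref{eq:criterion} reduces
to $\beta\le2\tau$, exactly the range treated in \cite{SA}. The Gaussian
profile satisfies \eqref{eq:criterion} for every $\beta$.

\begin{corollary}[Product kernels]\label{cor:product}
Let $d\ge2$ and let $\Phi(\xi)=\prod_j\phi_j(\xi_j)$ be a spectral profile with
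$\phi_j(0)=1$. If the conditions of Theorem~\ref{thm:criterion} hold for some
$\beta>d/2$, then $\phi_j(s)\le C\exp(-c|s|^a)$ for some $C,c,a>0$. In
particular, the kernel is infinitely differentiable.
\end{corollary}

\begin{proof}
Put $\bar\phi=\max_j\phi_j$. Taking $\xi=0$ in \eqref{eq:criterion} gives
$s_0\ge1$ with $\bar\phi\le e^{-1}$ on $[s_0,\infty)$. Taking
$\xi=(s,\dots,s)$ and $t=Ms$, with $M$ a large constant, gives
$\bar\phi(Ms)\le D(Ms)\le\bar\phi(s)^d$ for $s\ge1$. By induction,
$\bar\phi(s)\le\exp(-d^{\,i})$ for $s\ge M^is_0$.
\end{proof}

\subsection{The separable KRR oracle}

In the rest of this section, $d\ge2$ and the kernel is given by \eqref{eq:sep}.

\begin{theorem}[Four-term law on the worst design]\label{thm:oracle}
Let $\tau>1/2$ and $d/2<\beta\le2\tau d$, and let $\Psi$ be as in
\eqref{eq:Psi}. Every admissible design satisfies $\Ror\lesssim A^2\Psi$.
Conversely, for every sufficiently large $n$ and every $\rho$, there is a
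sheared grid with $n^d$ points on which $\Ror\gtrsim A^2\Psi$ for all $A$,
$\ell$, and $\sigma$.
\end{theorem}

\paragraph{Origin of the new resolution.}
The axis frequency $h^{-1}\be_1$ has spectral weight of order
$(h/\rho)^{2\tau}$. The diagonal frequency $(1,\dots,1)/r$ has weight of order
$(r/\rho)^{2\tau d}$. The two weights agree at $r=h_\rho$. Diagonal detail
finer than $h_\rho$ is therefore more expensive than an axis oscillation that
the design need not resolve.

For $\rho=\ell=1$ and $\sigma=0$, the worst risk has order $A^2h^{2\beta/d}$,
against the minimax order $A^2h^{2\beta}$. With fixed positive noise, this term
still exceeds the minimax risk by a power of $N$ when $\beta<d(d-1)/2$. The
next result contrasts two standard designs.

\begin{proposition}[Product grids and Fibonacci lattices]\label{prop:lattices}
Let $\tau>1/2$.
\begin{enumerate}
\item[(a)] If $d/2<\beta\le2\tau$ and $h\le\ell\wedge\rho$, an admissible
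 product grid satisfies
 $\Rint\lesssim A^2\max\{(h/\ell)^{2\beta},(h/\rho)^{4\tau}\}$.
\item[(b)] Let $d=2$ and $\beta>1$, and let $N=F_j$ be a large Fibonacci
 number. The lattice $\{(i/N,\,iF_{j-1}/N):0\le i<N\}$ is admissible. If
 $N\rho^2\ge1$, it satisfies
 \[
  \Ror\gtrsim A^2\bigl[1\wedge(\rho/N)^{1/3}\ell^{-1}\bigr]^{2\beta}.
 \]
\end{enumerate}
\end{proposition}

At fixed lengthscales, (b) gives $N^{-2\beta/3}$, while the noiseless minimax
rate on the same lattice is $N^{-\beta}$.

\subsection{Sharp separable interpolation}

\begin{theorem}[Interpolation on the worst design]\label{thm:interp}
Let $\tau>1/2$, $d/2<\beta\le\tau d$, and $h\le\ell\wedge\rho$. Every
admissible design satisfies
\begin{equation}\label{eq:interp}
 \Rint\lesssim A^2\max\bigl\{(h/\ell)^{2\beta}(\rho/h)^{2\tau(d-1)},\
 (h/\rho)^{4\tau}\bigr\}.
\end{equation}
If $\tau>3/2$, then for every sufficiently large $n$ there is an admissible
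design $Y_n$ on which the reverse inequality holds for all $\ell,\rho\in[h,1]$
simultaneously. It is obtained by moving $O(\log n)$ points of the product grid
with $n^d$ points. For one prescribed $\rho$, moving a single point suffices.
\end{theorem}

Suppose $\tau>3/2$ and $d/2<\beta<\tau(d-1)$, and fix $\rho$. The uniform
boundedness principle then gives a single $f\in H^\beta(\T^d)$ whose
interpolants on $Y_n$ are unbounded in $L^2$. For the Mat\'ern-$5/2$ product
kernel in three dimensions, this covers every $\beta\in(3/2,6)$.

The perturbation does not have to be chosen adversarially.

\begin{proposition}[Random jitter]\label{prop:jitter}
Let $\tau>3/2$, $\beta>d/2$, and $0<\varepsilon\le1/4$, and let $n$ be
sufficiently large. Move the $i$th point of the product grid by
$\varepsilon\omega_i/n$, where the $\omega_i$ are independent and uniform on
$[-1,1]^d$. With probability at least $1-C/N$, for all $\ell,\rho\in[h,1]$,
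\[
 \Rint\gtrsim A^2(h/\ell)^{2\beta}
 \min\bigl\{\varepsilon^{-1},\ \varepsilon(\rho/h)^{2\tau(d-1)}\bigr\}^2 .
\]
\end{proposition}

This bound grows as the jitter shrinks, until
$\varepsilon\asymp(h/\rho)^{\tau(d-1)}$. There it reaches the first term of
\eqref{eq:interp}.

\subsection{Optimizing the lengthscale}

\begin{corollary}[Best attainable rates]\label{cor:tuning}
Let $\tau>1/2$, $d/2<\beta\le2\tau d$, and
$\theta:=2\tau d/(2\tau d+\beta(d-1))<1$. Let $\ell n$ exceed a sufficiently
large constant, and take suprema over admissible designs with $N=n^d$ points.
\begin{enumerate}
\item[(a)] If $\sigma=0$, then
 $\sup_X\inf_\rho\Ror\asymp A^2(\ell n)^{-2\beta\theta}$.
\item[(b)] If $\tau>3/2$ and $\beta\le\tau d$, then
 $\sup_X\inf_\rho\Rint\asymp A^2(\ell n)^{-4\beta/(d+1)}$.
\item[(c)] Let $A=\ell=\sigma=1$. If $d\le4\tau+1$, then $\sup_X\inf_\rho\Ror$
 has the minimax order $N^{-2\beta/(2\beta+d)}$ up to logarithms. If
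 $d>4\tau+1$, it has the polynomially larger order $N^{-2\beta\theta/d}$.
\end{enumerate}
\end{corollary}

The minimax order in (a) and (b) is $A^2(\ell n)^{-2\beta}$. The loss persists
even though $\rho$ is chosen after the design.

\section{Proofs of the main results}\label{sec:proofs}

The table lists the arguments behind each theorem.
\begin{center}\small
\begin{tabular}{@{}lll@{}}
\toprule
Result & Upper bound & Lower bound\\
\midrule
Criterion & block sampling; ridge $D(t)$ & sheared grids; product grids\\
KRR oracle & block sampling; hyperbolic cross & axis--diagonal aliasing; variance\\
Interpolation & three frequency ranges & duality; finite differences\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Preliminary estimates}

In this subsection the profile is arbitrary and the design is admissible. The
worst-case risk of $Q_\eta$ equals $\Bias(\eta)^2+\Var(\eta)$, where
\[
 \Bias(\eta):=\sup_{f\in\cF}\norm{f-Q_\eta Sf}_2,\qquad
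 \Var(\eta):=\frac{\sigma^2}{N}\norm{Q_\eta}_{\mathrm{HS}}^2 .
\]
Norms of $Q_\eta$ are taken from $(\mathbb C^N,\norm\cdot_N)$ to $L^2$. All
operators involved are real, so their norms are unchanged if we allow complex
targets and data. Put $\cL u=\sum_k\mu_k^{-1}u_ke_k$, so that
$|\br{u,v}_\cH|\le\norm{\cL u}_2\norm v_2$.

We use the Marcinkiewicz--Zygmund (MZ) inequality \cite[Lem.~4.1]{SA}: there is
$c_{\mathrm{MZ}}>0$ such that $\norm{Sp}_N\asymp\norm p_2$ for every
trigonometric polynomial $p$ with frequencies in $[-K,K]^d$, where
$K:=\lfloor c_{\mathrm{MZ}}/h\rfloor\asymp h^{-1}$. Partition $\Z^d$ into the
cubes $B_m=(2K+1)m+\{-K,\dots,K\}^d$, $m\in\Z^d$. On $B_m$ we have
$|k_j|\ge K|m_j|$ for every $j$. Let $u^{(m)}$ be the part of $u$ with
frequencies in $B_m$, and define
\[
 \Delta:=\sum_{m\ne0}\max_{k\in B_m}\mu_k .
\]

\begin{lemma}[Block sampling]\label{lem:sampling}
Whenever the right-hand sides are finite,
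\begin{align}
 \norm{Su}_N&\lesssim\textstyle\sum_m\norm{u^{(m)}}_2,\label{eq:block}\\
 \norm{Su}_N&\lesssim\norm u_2+(h/\ell)^\beta\norm u_{\beta,\ell},
 \label{eq:trace}\\
 \norm u_2^2&\lesssim\norm{Su}_N^2+\Delta\norm u_\cH^2.\label{eq:reverse}
\end{align}
\end{lemma}

\begin{proof}
Multiplication by a character preserves both norms in the MZ inequality, so the
inequality applies to each $u^{(m)}$. This gives \eqref{eq:block}. By
Cauchy--Schwarz,
\[
 \sum_{m\ne0}\norm{u^{(m)}}_2\le
 \Bigl(\sum_{m\ne0}(\ell K|m|)^{-2\beta}\Bigr)^{1/2}\norm u_{\beta,\ell},
 \qquad
 \sum_{m\ne0}\norm{u^{(m)}}_2\le\Delta^{1/2}\norm u_\cH .
\]
The first bound and $2\beta>d$ give \eqref{eq:trace}. The second shows that
$w=u-u^{(0)}$ satisfies $\norm w_2+\norm{Sw}_N\lesssim\Delta^{1/2}\norm u_\cH$.
Since $\norm{u^{(0)}}_2\lesssim\norm{Su}_N+\norm{Sw}_N$ by the MZ inequality,
\eqref{eq:reverse} follows.
\end{proof}

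\begin{lemma}[Fixed-ridge upper bounds]\label{lem:upper}
For every $\eta\ge0$ and every trigonometric polynomial $p$,
\begin{equation}\label{eq:source}
 \norm{p-Q_\eta Sp}_2\lesssim(\eta\vee\Delta)\norm{\cL p}_2 .
\end{equation}
If $\eta\gtrsim\Delta$, then
\begin{equation}\label{eq:upper}
 \frac{\Bias(\eta)}A\lesssim
 \sup_k\frac{1\wedge(\eta/\mu_k)}{\br{\ell k}^{\beta}}+\Bigl(\frac h\ell\Bigr)^\beta,
 \qquad
 \Var(\eta)\lesssim\frac{\sigma^2}N\sum_k\Bigl(1\wedge\frac{\mu_k}\eta\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $w=p-Q_\eta Sp$. If $\eta>0$, then $(S^*S+\eta)w=\eta p$, and hence
$\eta^{-1}\norm{Sw}_N^2+\norm w_\cH^2=\br{p,w}_\cH$. If $\eta=0$, then $Sw=0$
and $\norm w_\cH^2=\br{p,w}_\cH$. In both cases \eqref{eq:reverse} gives
$\norm w_2^2\lesssim(\eta\vee\Delta)\norm{\cL p}_2\norm w_2$, which is
\eqref{eq:source}.

Now let $\eta\gtrsim\Delta$. By \eqref{eq:reverse},
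\begin{equation}\label{eq:stable}
 \norm{Q_\eta z}_2^2\lesssim\norm{SQ_\eta z}_N^2+\eta\norm{Q_\eta z}_\cH^2
 =\br{G(G+\eta)^{-1}z,z}_N\le\norm z_N^2 .
\end{equation}
Write $f=p+g$, where $p$ carries the finitely many frequencies with
$\mu_k\ge\eta$. Apply \eqref{eq:source} to $p$, and apply \eqref{eq:stable} and
\eqref{eq:trace} to $g$. The error is
$\lesssim\eta\norm{\cL p}_2+\norm g_2+A(h/\ell)^\beta$, which proves the bias
bound.

For the variance we use the following fact. If $H\succ0$ and
$H\succeq b\,z\otimes z$ with $b>0$, then
\begin{equation}\label{eq:rankone}
 \br{H^{-1}z,z}_N\le1/b .
\end{equation}
Indeed, $v=H^{-1}z$ satisfies $\br{v,z}_N=\br{Hv,v}_N\ge b\br{v,z}_N^2$. Since
$\norm{z_k}_N=1$, we have $G+\eta\succeq(\mu_k+\eta)z_k\otimes z_k$. Taking the
trace in \eqref{eq:stable} therefore gives
\[
 \norm{Q_\eta}_{\mathrm{HS}}^2\lesssim
 \sum_k\mu_k\br{(G+\eta)^{-1}z_k,z_k}_N\le\sum_k\frac{\mu_k}{\mu_k+\eta}.
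 \qedhere
\]
\end{proof}

\begin{lemma}[Fixed-ridge lower bounds]\label{lem:lower}
Let $a_k$ be the sum of $\mu_{k'}$ over all $k'\ne k$ with $z_{k'}=z_k$. There
is $C_*>1$ such that, for all $\eta\ge0$ and $k\in\Z^d$,
\begin{equation}\label{eq:lower}
 \Bias(\eta)\gtrsim\frac{A}{\br{\ell k}^{\beta}}\cdot
 \frac{a_k+\eta}{\mu_k+a_k+\eta},
 \qquad
 \Var(\eta)\gtrsim\frac{\sigma^2}N\,
 \#\{k':\mu_{k'}\ge C_*(\eta\vee\Delta)\}.
\end{equation}
\end{lemma}

\begin{proof}
We have $G+\eta\succeq(\mu_k+a_k+\eta)z_k\otimes z_k$. The $k$th Fourier
coefficient of $Q_\eta z_k$ is $\mu_k\br{(G+\eta)^{-1}z_k,z_k}_N$, which is at
most $\mu_k/(\mu_k+a_k+\eta)$ by \eqref{eq:rankone}. The target
$Ae_k/\norm{e_k}_{\beta,\ell}$ now gives the bias bound.

Let $V$ be the span of the modes counted in \eqref{eq:lower}, with the $L^2$
norm. Their frequencies lie in $B_0$, because $\mu_{k'}\le\Delta$ elsewhere.
Thus $\norm{S|_V}\lesssim1$. If $C_*$ is large, \eqref{eq:source} gives
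$\norm{Q_\eta Sp}_2\ge\norm p_2/2$ on $V$. Therefore
$\dim V\le4\norm{Q_\eta S|_V}_{\mathrm{HS}}^2
\lesssim\norm{Q_\eta}_{\mathrm{HS}}^2$.
\end{proof}

\subsection{Proof of the criterion}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
Statement (b) is a special case of (a).

\emph{(c) implies (a).}
Let $r=\max\{K^{-1},\ell\,\Iell^{-1/(2\beta+d)}\}$. By \eqref{eq:minimax},
$R^\star\asymp A^2(1\wedge r/\ell)^{2\beta}$. If $r>\ell/C_0$, the zero
estimator suffices. Otherwise $t:=\rho/r\ge C_0$, and $\eta:=D(t)$ is finite by
\eqref{eq:criterion} with $\xi=0$. Since $\rho K\ge t$,
\[
 \Delta\le\sum_{m\ne0}\Phi^*(\rho K|m|_\infty)\lesssim D(t)=\eta,
\]
so \eqref{eq:upper} applies. For $j\ge0$, the shell $j\le r|k|<j+1$ contains
$\lesssim(j+1)^{d-1}r^{-d}$ frequencies, and $\mu_k\le\Phi^*(jt)$ on it. Hence
\[
 \Var(\eta)\lesssim\frac{\sigma^2}{Nr^d}\Bigl(1+\frac{D(t)}\eta\Bigr)
 \lesssim A^2(r/\ell)^{2\beta}.
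\]
For every $k$ we have $1\wedge(\eta/\mu_k)\lesssim(\br{\rho k}/t)^\beta$. This
is \eqref{eq:criterion} if $t\ge C_0\br{\rho k}$, and is trivial otherwise.
Because $\ell\le\rho$,
\[
 \br{\rho k}/t=r/\rho+r|k|\le(r/\ell)\br{\ell k}.
\]
Together with $h\lesssim r$, this gives $\Bias(\eta)\lesssim A(r/\ell)^\beta$.

\emph{(b) implies (c).}
Consider a sheared grid with $n^d$ points, $n$ large, and take $\rho=\ell$ and
$\sigma=0$. The bias bound in \eqref{eq:lower} is increasing in $\eta$, and
$R^\star\lesssim A^2(\rho n)^{-2\beta}$. So (b) gives
$a_k/(\mu_k+a_k)\lesssim(\br{\rho k}/(\rho n))^\beta$. Consequently there is
$C_1\ge1$ such that
\begin{equation}\label{eq:necessary}
 a_k\le C_1\Bigl(\frac{\br{\rho k}}{\rho n}\Bigr)^\beta\mu_k
 \qquad\text{whenever }\rho n\ge C_1\br{\rho k}.
\end{equation}

Put $C_2=4\sqrt d\,C_1$ and fix $\xi,\zeta$ with $|\zeta|\ge C_2\br\xi$. Let
$\rho\to0$, and choose integer vectors with $\rho k\to\xi$ and
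$\rho k'\to\zeta$. On $X(k'-k)$ we have $a_k\ge\mu_{k'}$ by \eqref{eq:alias}.
Moreover $n\to\infty$ and $\rho n\to|\zeta-\xi|_\infty\ge2C_1\br\xi$. By
\eqref{eq:necessary} and continuity, $\Phi(\zeta)\le C_1\Phi(\xi)$. Thus
\begin{equation}\label{eq:quasimono}
 \Phi^*(C_2\br\xi)\le C_1\Phi(\xi)\qquad\text{for all }\xi .
\end{equation}

Next fix $\xi$ and $s\ge2C_1\br\xi$. Use product grids with $n\to\infty$,
$\rho=s/n$, and $\rho k\to\xi$. Fatou's lemma and \eqref{eq:necessary} give
\[
 \sum_{m\ne0}\Phi(\xi+sm)\le C_1(\br\xi/s)^\beta\Phi(\xi).
\]
At least $j^{d-1}$ vectors $m$ have $|m|_\infty=j$, and they satisfy
$\br{\xi+sm}\le2\sqrt d\,sj$. Applying \eqref{eq:quasimono} at $\xi+sm$ shows
that the sum is at least $C_1^{-1}D(2\sqrt d\,C_2s)$. This is
\eqref{eq:criterion} with $t=2\sqrt d\,C_2s$ and $C_0$ large enough.
\end{proof}

\subsection{Proof of the oracle theorem}

From now on $d\ge2$, the profile is \eqref{eq:sep}, and $T:=\rho/h$. We
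parametrize the ridge as $t^{-2\tau}$ and put $r(t):=\rho t^{-1/d}$, so that
$r(T)=h_\rho$.

\begin{lemma}[Separable spectrum]\label{lem:spectrum}
If $T\ge1$, then $\Delta\lesssim T^{-2\tau}$. For $t\ge1$,
\begin{equation}\label{eq:spectrum}
 \frac{t^{-2\tau}}{\mu_k}\lesssim t^{-2\tau}+(r(t)|k|)^{2\tau d},
 \qquad
 \sum_k(1\wedge t^{2\tau}\mu_k)\lesssim\rho^{-d}\,t\log^{d-1}(et).
\end{equation}
For each constant $C$ there is $t_0$ such that
$\#\{k:\mu_k\ge Ct^{-2\tau}\}\gtrsim\rho^{-d}t\log^{d-1}(et)$ for $t\ge t_0$.
\end{lemma}

\begin{proof}
Since $\phi$ decreases in $|s|$ and $2\tau>1$,
\[
 \Delta\le\Bigl(\sum_{a\in\Z}\phi(\rho Ka)\Bigr)^d-1\lesssim T^{-2\tau}.
\]
The first bound in \eqref{eq:spectrum} follows from
$\mu_k^{-1}\le(1+4\pi^2\rho^2|k|^2)^{\tau d}$.

For $i\ge0$, the number of integers $a$ with $2^i\le\br{\rho a}<2^{i+1}$ is
$\asymp2^i/\rho$. Group the frequencies by the sum $s$ of these dyadic indices
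over the $d$ coordinates. The $s$th group has
$\asymp\rho^{-d}2^s(s+1)^{d-1}$ elements, on which $\mu_k\asymp2^{-2\tau s}$.
Summing over $s$ gives the second bound. A single group with $2^s$ a small
multiple of $t$ gives the last assertion.
\end{proof}

\begin{lemma}[Axis--diagonal aliasing]\label{lem:shear}
On every admissible design with $nx_2\in\Z$ for all $x\in X$,
\begin{equation}\label{eq:constant}
 \Bias(\eta)\gtrsim A(1+\rho n)^{-2\tau}\qquad\text{for all }\rho,\eta .
\end{equation}
Let $1/n\le\rho_0\le1$ and $\kappa=\lceil(\rho_0n)^{1/d}/\rho_0\rceil$. On the
sheared grid with $m=(n,-\kappa,\dots,-\kappa)$,
\begin{equation}\label{eq:diagonal}
 \Bias(\eta)\gtrsim A(1+\ell\kappa)^{-\beta}
 \qquad\text{for all }\rho\ge\rho_0\text{ and all }\eta .
\end{equation}
\end{lemma}

\begin{proof}
For \eqref{eq:constant}, take $k=0$ in \eqref{eq:lower} and note that
$a_0\ge\mu_{n\be_2}=\phi(\rho n)$. For \eqref{eq:diagonal}, note that
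$\kappa\le n$, so $|m|_\infty=n$. The frequency $k=(\kappa,\dots,\kappa)$ has
the alias $k+m=(n+\kappa)\be_1$. For $\rho\ge\rho_0$ we have
$(\rho\kappa)^d\ge\rho n\ge1$. Hence
$\mu_k\le(\rho n)^{-2\tau}\lesssim\mu_{k+m}\le a_k$, and \eqref{eq:lower} gives
the claim.
\end{proof}

\begin{lemma}[Scalar optimization]\label{lem:scalar}
Let
\[
 P(t):=(r(t)/\ell)^{2\beta}+t^{-4\tau}+t\log^{d-1}(et)/\Irho .
\]
If $T\ge1$, then $1\wedge\inf_{1\le t\le T}P(t)\asymp\Psi$.
\end{lemma}

\begin{proof}
If $\sigma=0$, the infimum is attained at $t=T$ and the claim is immediate. Let
$\sigma>0$, and define $\widetilde P$ by replacing $\log^{d-1}(et)$ with $L$.
We first show that $1\wedge P\asymp1\wedge\widetilde P$ on $[1,\infty)$.

If $t>\Irho$, both sides equal one. If $\Irho^{1/(8\tau+2)}\le t\le\Irho$, the
two logarithmic factors are comparable. In the remaining case,
$1\le t<\Irho^{1/(8\tau+2)}$. The last terms of both $P$ and $\widetilde P$ are
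then $\lesssim t^{-4\tau}L/\sqrt{\Irho}\lesssim t^{-4\tau}$.

The first two terms of $\widetilde P$ decrease in $t$. At $t=T$ they equal the
first two terms in \eqref{eq:Psi}. The third term increases, and meets them at
\[
 t_\ell=(\rho/\ell)^d(\Iell/L)^{d/(2\beta+d)}
 \qquad\text{and}\qquad t_\rho=(\Irho/L)^{1/(4\tau+1)},
\]
where it equals the third and fourth terms in \eqref{eq:Psi}, respectively.
Hence $\widetilde P\ge\Psi$ on $[1,T]$. If $\Psi<1$, then $t_\rho>1$, and
$t=T\wedge(t_\ell\vee t_\rho)\in[1,T]$ gives $\widetilde P(t)\le3\Psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
\emph{Upper bound.}
If $T<1$, then $\Psi=1$. Otherwise take $1\le t\le T$, $\eta=t^{-2\tau}$, and
$r=r(t)$. Then $\eta\gtrsim\Delta$ and $r\ge h$. By \eqref{eq:spectrum} and
$\beta\le2\tau d$,
\[
 1\wedge(\eta/\mu_k)\lesssim\eta+\bigl(1\wedge(r|k|)^{2\tau d}\bigr)
 \le\eta+(r|k|)^\beta .
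\]
Lemmas~\ref{lem:upper} and~\ref{lem:spectrum} bound the risk by a multiple of
$A^2P(t)$, and Lemma~\ref{lem:scalar} applies.

\emph{Lower bound.}
Use the sheared grid of Lemma~\ref{lem:shear} with $\rho_0=\rho\vee n^{-1}$.
Given $\eta\ge0$, put $t=T\wedge\eta^{-1/(2\tau)}$, and let $t_0\ge2$ be a
large constant. If $t\le t_0$, then $T\lesssim1$ or $\eta\gtrsim1$. In either
case $\Bias(\eta)\gtrsim A$, by \eqref{eq:constant} or by \eqref{eq:lower} with
$k=0$.

Suppose $t>t_0$. Then $\rho n\ge1$, so $\rho_0=\rho$. Since
$\eta\vee\Delta\lesssim t^{-2\tau}$, Lemmas~\ref{lem:lower}
and~\ref{lem:spectrum} give
\[
 \Var(\eta)\gtrsim A^2\,t\log^{d-1}(et)/\Irho .
\]
We claim that also
\[
 \Bias(\eta)\gtrsim A\max\bigl\{t^{-2\tau},\ (1\wedge r(t)/\ell)^\beta\bigr\}.
\]
If $t=T$, this is Lemma~\ref{lem:shear}, because $\kappa\asymp1/h_\rho$. If
$t<T$, then $\eta=t^{-2\tau}$. Apply \eqref{eq:lower} with $k=0$ and with
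$k=\lceil1/r(t)\rceil(1,\dots,1)$, for which $\mu_k\le\eta$. This proves the
claim. The risk is therefore $\gtrsim A^2(1\wedge P(t))\gtrsim A^2\Psi$ for
every $\eta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lattices}]
(a) For $k\in(-n/2,n/2]^d$, the vectors $z_k$ form an orthonormal eigenbasis of
$G$, with eigenvalues $\lambda_k=\sum_m\mu_{k+nm}$. Thus
$Q_0z_k=\sum_m(\mu_{k+nm}/\lambda_k)e_{k+nm}$. These convex combinations have
disjoint spectra, so $\norm{Q_0}\le1$ and the errors $e_k-Q_0z_k$ are
orthogonal. The ratio $\mu_k/\lambda_k$ is a product of $d$ univariate ratios
in $(0,1)$, which gives
\[
 \norm{e_k-Q_0z_k}_2\le2\Bigl(1-\frac{\mu_k}{\lambda_k}\Bigr)
 \le2\sum_{j=1}^d\sum_{a\ne0}\frac{\phi(\rho(k_j+na))}{\phi(\rho k_j)}
 \lesssim(h/\rho)^{2\tau}+(h|k|)^\beta .
\]
This controls the part of $f$ with frequencies in the box. The remainder
contributes $\lesssim A(h/\ell)^\beta$, by \eqref{eq:trace} and
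$\norm{Q_0}\le1$.

(b) The dual lattice is $\{m\in\Z^2:m_1+F_{j-1}m_2\equiv0\bmod N\}$. The
identity $F_{j-1}F_i+(-1)^iF_{j-i}=F_jF_{i-1}$ shows that it contains
$m^{(i)}=((-1)^iF_{j-i},F_i)$ for $1\le i<j$. Consecutive $m^{(i)}$ have
determinant $\pm N$ and so form a basis. For $i=\lfloor j/2\rfloor$, these
basis vectors have length $\asymp\sqrt N$, and asymptotically their length
ratio is at most $1.1$ and their angle lies between $70^\circ$ and $110^\circ$.
A planar lattice is similar to its dual, so the design is admissible for large
$j$.

Put $\kappa=(N/\rho)^{1/3}\in[\rho^{-1},\sqrt N]$ and choose $i$ with
$F_i\le\kappa<F_{i+1}$. The frequency $k=(F_i,-F_i)$ has the alias $k+m^{(i)}$,
which lies on the first axis and has length $\lesssim N/\kappa=\rho\kappa^2$.
Hence $\mu_k\lesssim(\rho\kappa)^{-4\tau}\lesssim a_k$, and \eqref{eq:lower}
gives the result.
\end{proof}

\subsection{Proof of the interpolation theorem}

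We use a standard scaling estimate. For a fixed $\varphi\in C_c^\infty(\mathbb
R^d)$, a sum of disjointly supported copies
$u=\sum_ic_i\varphi((\cdot-x_i)/b)$ on $\T^d$ satisfies
\begin{equation}\label{eq:bumps}
 \norm u_{s,a}^2\lesssim(1+a/b)^{2s}\,b^d\sum_i|c_i|^2 .
\end{equation}
For integer $s$ this follows by differentiating, and for other $s$ by
H\"older's inequality on the Fourier side. Take $b=q$ and $\varphi$ supported
in the unit ball with $\varphi(0)=1$. Every $z\in\mathbb C^N$ then has an
extension $u_z$ with
\begin{equation}\label{eq:extension}
 Su_z=z,\qquad\norm{u_z}_{s,a}\lesssim(1+a/h)^s\norm z_N .
\end{equation}

\begin{lemma}[Stability constant]\label{lem:lebesgue}
For every admissible design with $h\le\ell\wedge\rho$,
\[
 \norm{Q_0}\lesssim T^{\tau(d-1)},\qquad
 \Bias(0)\gtrsim A(h/\ell)^\beta\norm{Q_0}.
\]
\end{lemma}

\begin{proof}
By minimality and \eqref{eq:extension},
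$\norm{Q_0z}_\cH\le\norm{u_z}_{\tau d,\rho}\lesssim T^{\tau d}\norm z_N$. Insert
this and $\Delta\lesssim T^{-2\tau}$ into \eqref{eq:reverse} to obtain the
first bound.

For the second, choose a unit vector $z$ with $\norm{Q_0z}_2=\norm{Q_0}$. A
small multiple of $A(h/\ell)^\beta u_z$ belongs to the target class, and
$\norm{u_z}_2\lesssim1$. Hence
$A(h/\ell)^\beta\norm{Q_0}\lesssim\Bias(0)+A(h/\ell)^\beta$. The last term is
$\lesssim\Bias(0)$ by \eqref{eq:minimax} with $\sigma=0$.
\end{proof}

We now define $Y_n$. Let $s=\lceil\tau\rceil$. For
$2\le j\le\lceil\tau d\log_2n\rceil$, move the grid point $j(s+2)\be_1/n$ by
$2^{-j}\be_1/n$. For large $n$, these points lie in $[0,1/2]\be_1$. The design
has $q\ge3/(8n)$ and $1/(2n)\le h\le\sqrt d/n$, so it is admissible.

\begin{lemma}[One displaced point]\label{lem:point}
If $\tau>3/2$ and $h\le\rho$, then $\norm{Q_0}\gtrsim T^{\tau(d-1)}$ on $Y_n$.
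\end{lemma}

\begin{proof}
Put $t=\rho n\in[1/2,n]$, so that $t\asymp T$. Choose $j$ such that
\[
 \varepsilon:=2^{-j}\asymp t^{-(\tau-1/2)(d-1)}.
\]
Translate so that the corresponding point was moved from $0$ to
$x_*=\varepsilon\be_1/n$. Let $\chi$ be the interpolant of the data equal to
one at $x_*$ and zero elsewhere. We must show that
$\norm\chi_2\gtrsim n^{-d/2}t^{\tau(d-1)}$.

\emph{The native norm of $\chi$ is large.}
Let $E_i$ be translation by $\be_i/n$, and let $p_0,\dots,p_{s-1}$ be the
Lagrange polynomials for the nodes $0,\dots,s-1$. Define
\[
 \Lambda_0g=\Bigl[\prod_{i=1}^d(I-E_i)^sg\Bigr](0),\qquad
 \Lambda_1g=g(x_*)-\sum_{i=0}^{s-1}p_i(\varepsilon)\,g(i\be_1/n).
\]
Apart from $0$ and $x_*$, these functionals involve only unmoved grid points,
where $\chi$ vanishes. Therefore $\Lambda_0\chi=\chi(0)$ and
\begin{equation}\label{eq:one}
 1=\Lambda_1\chi+p_0(\varepsilon)\Lambda_0\chi .
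\end{equation}

Put $\psi(v)=\min\{|v|^s,|v|\}$. Then
$|\Lambda_0e_k|\lesssim\prod_i\psi(k_i/n)$. The remainder formula for
polynomial interpolation gives $|\Lambda_1e_k|\lesssim\varepsilon|k_1/n|^s$. We
also have $\Lambda_1e_k=\Lambda_1(e_k-1)$ and
$|p_i(\varepsilon)|\lesssim\varepsilon$ for $i\ge1$, which give
$|\Lambda_1e_k|\lesssim\varepsilon|k_1/n|$. Thus
$|\Lambda_1e_k|\lesssim\varepsilon\psi(k_1/n)$. Because $s\ge\tau>3/2$,
\[
 \sum_{a\in\Z}\phi(\rho a)\psi(a/n)^2
 \le t^{-2\tau}\sum_{a\ne0}|a/n|^{-2\tau}\psi(a/n)^2\lesssim nt^{-2\tau},
 \qquad\sum_{a\in\Z}\phi(\rho a)\lesssim\rho^{-1}.
\]
The squared dual norm of a functional $\Lambda$ on $\cH$ is
$\sum_k\mu_k|\Lambda e_k|^2$. Hence
\[
 \norm{\Lambda_0}^2\lesssim n^dt^{-2\tau d},\qquad
 \norm{\Lambda_1}^2\lesssim\varepsilon^2nt^{-2\tau}\rho^{1-d}
 \asymp n^dt^{-2\tau d}.
\]
Now \eqref{eq:one} yields $\norm\chi_\cH^2\gtrsim n^{-d}t^{2\tau d}$.

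\emph{A cheap function has the same data.}
Fix $w\in C_c^\infty(-1/2,1/2)$ with $w=1$ on $[-1/4,1/4]$, and let
\[
 u(x)=nx_1\,w(nx_1)\prod_{i\ge2}w(x_i/\rho).
\]
Then $u(x_*)=\varepsilon$, and $u$ vanishes at every other design point. So
$Q_0Su=\varepsilon\chi$. Since $Q_0S$ is an orthogonal projection in $\cH$,
\[
 \varepsilon\norm\chi_\cH^2=\br{u,\chi}_\cH\le\norm{\cL u}_2\norm\chi_2 .
\]
The quantity $\norm{\cL u}_2$ is the product of the univariate norms
$\norm\cdot_{2\tau,\rho}$ of the factors of $u$. By \eqref{eq:bumps} in
dimension one,
\[
 \norm{\cL u}_2\lesssim n^{-1/2}t^{2\tau}\rho^{(d-1)/2}
 =n^{-d/2}t^{2\tau+(d-1)/2}.
\]
Combining these bounds gives
\[
 \norm\chi_2\gtrsim\varepsilon\,n^{-d/2}\,t^{2\tau(d-1)-(d-1)/2}
 \asymp n^{-d/2}t^{\tau(d-1)} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:interp}]
\emph{Upper bound.}
Put $\delta=T^{-2\tau}$ and $M=(h/\ell)^\beta T^{\tau(d-1)}$. Since
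$h_\rho/h=T^{(d-1)/d}$ and $\beta\le\tau d$, we have
$(h_\rho/\ell)^\beta\le M$. Split $f=g_0+g_1+g_2$ according to the ranges
$|k|\le1/h_\rho$, $1/h_\rho<|k|\le1/h$, and $|k|>1/h$.

By \eqref{eq:source} and \eqref{eq:spectrum} with $t=T$,
\[
 \norm{g_0-Q_0Sg_0}_2\lesssim\delta\norm{\cL g_0}_2
 \lesssim A\bigl(\delta+(h_\rho/\ell)^\beta\bigr).
\]
The error for $g_1$ vanishes on $X$ and has native norm at most
$\norm{g_1}_\cH$. By \eqref{eq:reverse} and \eqref{eq:spectrum},
\[
 \norm{g_1-Q_0Sg_1}_2\lesssim\delta^{1/2}\norm{g_1}_\cH
 \lesssim A\sup_{1/h_\rho<|k|\le1/h}(h_\rho|k|)^{\tau d}(\ell|k|)^{-\beta}
 \le AM .
\]
Finally, \eqref{eq:trace} gives
$\norm{g_2}_2+\norm{Sg_2}_N\lesssim A(h/\ell)^\beta$. By
Lemma~\ref{lem:lebesgue}, the error for $g_2$ is $\lesssim AM$. This proves
\eqref{eq:interp}.

\emph{Lower bound.}
On $Y_n$, Lemmas~\ref{lem:lebesgue} and~\ref{lem:point} give
$\Bias(0)\gtrsim AM$. Only first coordinates were changed, so
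\eqref{eq:constant} gives $\Bias(0)\gtrsim A\delta$. For a given $\rho$, the
proof of Lemma~\ref{lem:point} uses one displaced point, and it is unchanged if
the others stay on the grid.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:jitter}]
For $0\le v\le1$, let $S_v$ denote sampling on the design with displacements
$v\varepsilon\omega_i/n$. Thus $S_0$ samples the grid and $S_1=S$. All these
designs have mesh ratio at most $3\sqrt d$ and fill distance $\asymp1/n$. Put
\[
 u(x)=\sin(2\pi nx_1),\qquad z=Su,\qquad g=Q_0z,\qquad\delta=(\rho n)^{-2\tau}.
\]
Then $\norm z_N\le2\pi\varepsilon$, and
$\norm g_\cH^2=\br{u,g}_\cH\lesssim\delta^{-1}\norm g_2$.

Let $\Pi$ be the orthogonal projection onto the span of the $S_0e_k$ with
$k\in H:=\Z^d\cap[n/4,3n/4]^d$. It is real and has rank $\asymp N$. The entries
of $z$ are independent, symmetric, and bounded by $2\pi\varepsilon$, with
common variance $\asymp\varepsilon^2$. So $\norm{\Pi z}_N^2$ has mean
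$\asymp\varepsilon^2$ and variance
$\lesssim\varepsilon^4N^{-2}\sum_{i,j}\Pi_{ij}^2\le\varepsilon^4/N$. By
Chebyshev's inequality, $\norm{\Pi z}_N\gtrsim\varepsilon$ with probability at
least $1-C/N$. This event does not depend on $\ell$ or $\rho$.

On the grid, Cauchy--Schwarz over the aliases of each $k\in H$ gives
\[
 \norm{\Pi S_0g}_N^2\le\max_{k\in H}\sum_m\mu_{k+nm}\,\norm g_\cH^2
 \lesssim\delta^d\norm g_\cH^2\lesssim\delta^{d-1}\norm g_2 .
\]
To compare $S_0g$ with $Sg$, apply \eqref{eq:block} to $\partial_jg$ on each
intermediate design. This gives
\[
 n^{-1}\norm{S_v\partial_jg}_N\lesssim\sum_m(1+|m_j|)\norm{g^{(m)}}_2
 \lesssim\norm g_2+\delta^{1/2}\norm g_\cH .
\]
The last step uses Cauchy--Schwarz and the bound
$(\sum_a(1+|a|)^2\phi(\rho Ka))^d-1\lesssim\delta$, which holds because
$\tau>3/2$. Integrating over $v$ gives
$\norm{Sg-S_0g}_N\lesssim\varepsilon(\norm g_2+\norm g_2^{1/2})$. Since $Sg=z$,
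on the event above we obtain
\[
 \varepsilon\lesssim\delta^{(d-1)/2}\norm g_2^{1/2}
 +\varepsilon\bigl(\norm g_2+\norm g_2^{1/2}\bigr).
\]
Hence $\norm g_2\gtrsim\min\{1,\varepsilon^2\delta^{1-d}\}$, and so
$\norm{Q_0}\gtrsim\min\{\varepsilon^{-1},\varepsilon\delta^{1-d}\}$.
Lemma~\ref{lem:lebesgue} completes the proof.
\end{proof}

\subsection{Proof of the tuning corollary}

\begin{proof}[Proof of Corollary~\ref{cor:tuning}]
(a) The two geometric terms in \eqref{eq:Psi} both equal
$(h/\ell)^{2\beta\theta}$ at $\rho=h(\ell/h)^{\beta\theta/(2\tau)}$. This value
lies in $[h,\ell]$ because $\beta\le2\tau d$, so Theorem~\ref{thm:oracle} gives
the upper bound. For the lower bound, use Lemma~\ref{lem:shear} with
$\rho_0=n^{-1}(\ell n)^{\beta\theta/(2\tau)}$. Apply \eqref{eq:constant} for
$\rho\le\rho_0$ and \eqref{eq:diagonal} for $\rho\ge\rho_0$. Both give
$\Bias(\eta)\gtrsim A(\ell n)^{-\beta\theta}$.

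(b) The terms in \eqref{eq:interp} are monotone in $\rho$ in opposite
directions. Both equal $(h/\ell)^{4\beta/(d+1)}$ at
$\rho=h(\ell/h)^{\beta/(\tau(d+1))}\in[h,\ell]$. The design $Y_n$ gives the
lower bound, with \eqref{eq:constant} covering $\rho<h$.

(c) Up to logarithms in the last two, the four terms of \eqref{eq:Psi} have
orders
\[
 (hT^{1-1/d})^{2\beta},\qquad T^{-4\tau},\qquad h^{2\beta d/(2\beta+d)},\qquad
 T^{-4\tau d/(4\tau+1)} .
\]
If $d>4\tau+1$, then $\theta<d/(2\beta+d)$. At the lengthscale used in (a), the
last two terms are then polynomially smaller than the first two. The lower
bound from (a) still holds, because it concerns the bias.

If $d\le4\tau+1$, take $T=h^{-a}$ with
$a=2\beta(4\tau+1)/(4\tau(2\beta+d))\le1$. The last two terms coincide and
dominate the second. They also dominate the first, since
$(4\tau+1)(d-1)\le4\tau d$. The lower bound is \eqref{eq:minimax}.
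\end{proof}

\section{Discussion}\label{sec:discussion}

\paragraph{Direction before smoothness.}
The fill distance certifies that a ball of frequencies is resolved. A kernel
can use this certificate only if it ranks frequencies roughly by their length,
and \eqref{eq:criterion} is the exact form of that requirement. Increasing the
smoothness of a separable Mat\'ern kernel does not repair the ranking. The
resolution $h_\rho$ is independent of $\tau$, and the instability of
interpolation grows with $\tau$.

\paragraph{Scope.}
The results concern the torus, isotropic Sobolev targets, and one lengthscale
shared by all coordinates. They do not contradict the advantages of product
kernels for targets of mixed smoothness on adapted designs. The two sharp laws
describe the worst design. For Fibonacci lattices and jittered grids we prove
lower bounds only. We do not determine whether \eqref{eq:interp} is sharp when
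$1/2<\tau\le3/2$, where our displacement estimates no longer apply.

\paragraph{Main takeaway.}
On quasi-uniform designs, erring toward a long lengthscale is uniformly safe
for tuned KRR precisely for the kernels satisfying \eqref{eq:criterion}. For
separable Mat\'ern kernels it can cost a power of the sample size.

\end{document}
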